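# How Many Parameters Does a Learned Kernel Need? Sharp Bounds for Linear Parameter Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the parameter reduction of Jain, Kulis and Dhillon can be improved. Their method confines the learned kernel to a linear family, indexed by an $r\times r$ matrix and fixed in advance. We compare it with all linear families. A family must approximate every linear transformation kernel whose trace regularizer is at most one, to root-mean-square error $\varepsilon$, by a positive semi-definite member.

We first show that, for every positive definite input kernel matrix, their method with the leading eigenvectors is optimal when the approximants must have bounded trace or Frobenius norm. This holds up to constant factors in the error and the number of parameters. We then determine the whole trade-off, up to constants, when the input eigenvalues decay as $i^{-a}$ with $a>1$. Let $r=\varepsilon^{-2/a}$ be large and at most the sample size. If the approximants may have Frobenius norm $B\in[1,1/\varepsilon]$, the optimal number of parameters is
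$$\Theta\big(r^2B^{-2}+r^{3/2}B^{-1/(a+1)}\big).$$
With no norm bound it is $\Theta(r^{1+1/(2a+2)})$. Indefinite approximants need only $O(r\log r)$ parameters, so positivity alone has a polynomial cost.

## 1 Introduction

Non-parametric kernel learning optimizes over a matrix with one entry for each pair of training points. Jain, Kulis and Dhillon [1] showed that, for convex spectral regularizers, the resulting matrix extends to a kernel function $\phi(x)^TW\phi(y)$ on new points. To handle large data sets, they restricted the learned matrix to the form $\alpha K+KJLJ^TK$. Here $K$ is the input kernel matrix, $J\in\mathbb R^{n\times r}$ is specified beforehand, and only the $r\times r$ matrix $L$ is learned. They suggested heuristics for $J$, but did not ask whether this is the best use of about $r^2$ parameters.

There is reason to doubt that it is. In the eigenbasis of $K$, an entry of $L$ that couples two weak directions has almost no effect on the kernel values. When the spectrum decays polynomially, all but $O(r\log r)$ entries can be deleted at the same level of accuracy. However, the result need not be positive semi-definite (PSD), so it may define neither a kernel nor a metric.

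In this paper we determine how much of this saving is compatible with positivity. We treat the case $\alpha=0$, which includes the trace-norm and Frobenius-norm regularizers of [1]. The family is chosen without the side-information, and error is the root mean square over pairs of points.

Our first result holds for every $K\succ0$. If the regularizer must stay bounded, no linear family improves on the best $J$ by more than constant factors. Our second result assumes that the eigenvalues decay as $i^{-a}$, $a>1$, and gives matching upper and lower bounds for every Frobenius-norm budget. As the budget grows, the number of parameters falls from $r^2$ to $r^{1+1/(2a+2)}$, and it falls no further. The lower bound applies to arbitrary linear families, including multiple kernel learning with any base kernels. The upper bound uses a family in which different groups of weak directions see the strong directions through different random subspaces.

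**Related Work:** Earlier work falls into two groups. The first reduces the size of kernel and metric learning problems. It includes the scheme of [1, 2], multiple kernel learning [3], spectral kernel learning [4], the Nyström method [5], and random compression of Mahalanobis metrics [6]. More recently, [7] bounds the sample complexity of metric learning under Schatten-norm constraints, and [8] certifies optimality of a metric update at a prescribed rank. These works analyze particular parameterizations, whereas our lower bounds cover all linear ones.

The second group comes from approximation theory. The $O(r\log r)$ bound is classical hyperbolic cross approximation [9], which has been applied to covariance kernels [10]. Widths of Schatten balls without a positivity constraint are studied in [11]. Our quantity is a constrained Kolmogorov width, in the spirit of the shape-preserving widths of Konovalov and Leviatan [12], with the PSD cone as the constraint. Lower bounds for polyhedral approximation of that cone [13] count inequalities rather than dimensions. For our problem, the classical methods leave a gap between order $r$ and order $r^2$. We know of no earlier result that closes it.

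Two ingredients of our construction are borrowed. Restoring positivity by adding to the diagonal goes back at least to Ajiz and Jennings [14], and block-diagonal corrections are familiar from sparse Gaussian processes [15]. Bounding a width by random subspaces and a net follows Kashin [16].

## 2 Approximation Framework

Let $K\succ0$ be an $n\times n$ input kernel matrix. Write $K/n=U\,\mathrm{diag}(\lambda)\,U^T$ with $\lambda_1\ge\dots\ge\lambda_n>0$. Every symmetric $n\times n$ matrix can be written uniquely as
$$K_W=K^{1/2}UWU^TK^{1/2}.$$
Thus $W$ is the linear transformation of [1], expressed in the principal directions of the data. We have $K_W\succeq0$ exactly when $W\succeq0$. For a spectral function $f$, the objective $f(K^{-1/2}K_WK^{-1/2})$ of [1] equals $f(W)$. The root mean square of the entries of $K_W$ is
$$\|W\|_\lambda:=\frac1n\|K_W\|_F=\Big(\sum_{i,j}\lambda_i\lambda_jW_{ij}^2\Big)^{1/2}. \tag{1}$$
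We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

**Definition 2.1.** *Let $\varepsilon>0$ and $1\le B\le\infty$. A linear space $V$ of symmetric matrices is **$(\varepsilon,B)$-sufficient** if, for every $W\succeq0$ with $\mathrm{tr}\,W\le1$, there is an $X\in V$ with*
$$X\succeq0,\qquad \|X-W\|_\lambda\le\varepsilon,\qquad \|X\|_F\le B.$$
*The least dimension of such a space is $p(\varepsilon,B)$.*

The space may depend arbitrarily on $K$, but not on $W$. Every target $W$ arises from some side-information, since similarity constraints can fix all entries of $K_W$. Also, $\|X\|_F\le\mathrm{tr}\,X$ for PSD $X$, so our lower bounds remain valid if the budget is placed on the trace.

### 2.1 Examples of Linear Families

The family of [1] with $\alpha=0$ is $V_J=\{W:K_W=KJLJ^TK,\ L=L^T\}$. It consists of the symmetric matrices whose columns lie in the range of $U^TK^{1/2}J$. If $J$ contains the leading $q$ eigenvectors of $K$, these are the matrices supported on the leading $q\times q$ block.

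Multiple kernel learning with $p$ base kernels searches within a space of dimension at most $p$. More generally, every convex set of kernel matrices of dimension $p$ lies in a linear space of dimension at most $p+1$. Non-convex parameterizations, such as learning a factor of $W$, are outside our framework.

The hyperbolic cross keeps the entries with $\lambda_i\lambda_j>\varepsilon^2$ and sets the others to zero. By (1), its error is at most $\varepsilon\|W\|_F$. It does not increase the Frobenius norm, but it can destroy positivity.

## 3 Analysis

We first consider bounded regularizers and then let the budget grow. Complete proofs follow the references.

### 3.1 Families with a Bounded Regularizer

Let $r_\varepsilon$ be the number of indices $i$ with $\lambda_1\lambda_i>\varepsilon^2$.

**Theorem 1.** *Let $K\succ0$, $B\ge1$ and $r_{4\varepsilon}\ge1$. Then*
$$\frac{(r_{4\varepsilon}-1)^2}{480B^2}\ \le\ p(\varepsilon,B)\ \le\ \frac{r_\varepsilon(r_\varepsilon+1)}2 .$$
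*The upper bound comes from $V_J$ with $J$ the leading $r_\varepsilon$ eigenvectors. Moreover, if any $V_J$ is $(\varepsilon,\infty)$-sufficient, then $J$ has at least $\frac34(r_{4\varepsilon}-1)$ columns.*

Consequently, any family with $p$ parameters, error $\varepsilon$ and budget $B$ can be replaced by a family $V_J$ with at most $1+22B\sqrt p$ columns and error $4\varepsilon$. The replacement increases neither the trace nor the Frobenius norm of the target.

The proof uses targets proportional to $(e_1+v)(e_1+v)^T$. The block $vv^T$ may be negligible in the norm (1), but the first row is not. Positivity forces an approximant with the correct first row to be correlated with $vv^T$ as well.

### 3.2 The Price of Positivity

We now assume that, for constants $a>1$ and $c_1,c_2>0$,
$$c_1i^{-a}\le\lambda_i\le c_2i^{-a},\qquad 1\le i\le n. \tag{2}$$

**Theorem 2.** *Assume (2). There is an $\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and $r:=\varepsilon^{-2/a}\le n$. For every $1\le B\le\infty$, with $\bar B=\min\{B,1/\varepsilon\}$,*
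$$p(\varepsilon,B)=\Theta\Big(\frac{r^2}{\bar B^2}+\frac{r^{3/2}}{\bar B^{1/(a+1)}}\Big).$$
*In particular, $p(\varepsilon,\infty)=\Theta(r^{1+1/(2a+2)})$. The implied constants and $\varepsilon_0$ depend only on $a,c_1,c_2$.*

Under these assumptions the families $V_J$ need order $r^2$ parameters at every budget, by Theorem 1. They are therefore optimal in order exactly when the budget stays bounded.

The second term in Theorem 2 comes from the following bound, which needs no assumption on the spectrum.

**Theorem 3.** *Let $M,N\ge1$ be integers with $M+N+1\le n$. Put $\mu=\lambda_{M+1}$, $\sigma=\lambda_{M+N+1}$ and $h=\min\{3B,\,1+3\varepsilon/\sigma\}$. If*
$$\sqrt{\lambda_1\sigma}\ge12\varepsilon\qquad\text{and}\qquad \mu\sqrt N>384\,\varepsilon hM,$$
*then $p(\varepsilon,B)>MN/8$.*

Here the target is built from $e_1+u+v$, where $u$ occupies $M$ strong directions and $v$ occupies $N$ weak ones. A small family must get the block $uv^T$ wrong. Positivity then requires compensation in the two corresponding diagonal blocks. The error bound leaves little room in the strong block. In the weak block, a small family cannot concentrate the compensation in the directions where it is needed.

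**Example 1 [Brownian motion kernel]:** For $\kappa(x,y)=\min\{x,y\}$ on the grid $\{1/n,\dots,1\}$, condition (2) holds with $a=2$. Let $\varepsilon$ be small and $n\ge1/\varepsilon$. The best $J$ needs $\Theta(\varepsilon^{-2})$ parameters. The best linear family with PSD approximants needs $\Theta(\varepsilon^{-7/6})$. Indefinite approximants need only $O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Example 2 [Regularization toward the identity]:** The restriction to $\alpha=0$ matters. Suppose the targets instead satisfy $\|W-I\|_F\le1$. Applying the hyperbolic cross to $W-I$ preserves this inequality, and hence positivity. Under (2), an affine family with $O(r\log r)$ parameters then suffices.

**Other Settings:** The proofs use only the weights in (1). They apply unchanged when the $\lambda_i$ are the eigenvalues of a population covariance $\mathbb E\,\phi(x)\phi(x)^T$. In that case (1) is the root-mean-square error on two independent new points.

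The lower bound in Theorem 2 also holds for root-mean-square error in squared distances. Indeed, double centering is a Frobenius contraction that maps the squared distance matrix to $-2$ times the centered kernel matrix. The centered features satisfy (2) for $i<n$ by interlacing, with a different $c_1$. We claim the upper bound only for kernel values.

## 4 A Sketched Family with the Optimal Number of Parameters

We now construct the family for the upper bound. In this section $\lambda_i=i^{-a}$ and $n\ge 2R-1$, where $R$ is a power of two. Put $\delta=R^{-a/2}$, fix $1\le B\le1/\delta$, and define
$$k=\max\Big\{\frac R{B^2},\ \frac{\sqrt R}{B^{1/(a+1)}}\Big\},\qquad t_N=k\Big(\frac RN\Big)^{a/(a+1)}. \tag{3}$$
Let $N_0$ be the real solution of $t_{N_0}=N_0$. Since $R^{1/(2a+2)}\le k\le R$, we have $\sqrt R\le N_0\le R$.

For $N\in\{1,2,4,\dots,R\}$, call $I_N=\{N,\dots,2N-1\}$ a *level*. If $N\le N_0$, put $k_N=N$. Otherwise let $k_N$ be the least power of two that is at least $t_N$. Then $k_N$ divides $N$, and we split $I_N$ into *cells* of size $k_N$.

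The following lemma supplies the subspaces used between levels.

**Lemma 1.** *Let $M\ge2$ and $1\le d\le M$ be integers. There are subspaces $F_1,\dots,F_d\subseteq\mathbb R^M$, each of dimension at most $d$, with the following property. For every $|u|\le1$ there are vectors $\xi_1,\dots,\xi_d$ such that $u+\xi_b\in F_b$ and*
$$\big\|[\xi_1\ \cdots\ \xi_d]\big\|_{\rm op}\le44\sqrt{M/d}.$$

The individual errors $\xi_b$ may be large. The bound on the operator norm prevents them from lining up, which makes them cheap to compensate. Algorithm 1 specifies the family.

---

**Algorithm 1** Construction of $V$

**Require:** $a,R,B$

1. Start with the symmetric matrices supported on indices below $2R$.
2. Require each block $I_N\times I_N$ to be block diagonal with respect to its cells.
3. For each pair of levels $M<N$, treat the block $I_M\times I_N$ as follows.
   - **Keep** it unrestricted if $M\le k_N$.
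   - **Sketch** it if $k_N<M\le N_0$ and $\delta M^a\le B$. Put $\ell=M/k_N$ and $d=\lceil k_N\ell^{-(a-1)/3}\rceil$. Take the subspaces of Lemma 1, extended periodically in $b$. Require the columns in the $b$-th cell of $I_N$ to lie in $F_b$.
   - **Drop** it otherwise, by requiring it to be zero.
4. **Return** the resulting linear space $V$.

---

**Theorem 4.** *There is a constant $C\ge1$, depending only on $a>1$, such that $V$ has dimension at most $CkR$ and is $(C\delta,CB)$-sufficient.*

The proof moves a rank-one target into $V$ by adding a PSD correction for each restricted block. Positivity is then automatic, and it remains to bound the sizes of the corrections.

## Supplementary Material

A *sign vector* in $\mathbb R^N$ is an element of $\{\pm N^{-1/2}\}^N$. For a uniformly random sign vector $v$ and a symmetric matrix $Q$,
$$\mathbb E\,vv^T=I/N,\qquad \mathrm{Var}(v^TQv)=\frac2{N^2}\sum_{i\ne j}Q_{ij}^2\le\frac{2\|Q\|_F^2}{N^2}. \tag{4}$$
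We write $P_{\mathcal S}$ for the orthogonal projection onto a space $\mathcal S$.

### A Proof of Theorem 1

For the upper bound, keep the leading $r_\varepsilon\times r_\varepsilon$ block of $W$. This preserves positivity and increases neither the trace nor the Frobenius norm. Each deleted entry has $\lambda_i\lambda_j\le\varepsilon^2$, so the error is at most $\varepsilon\|W\|_F\le\varepsilon$.

For the lower bound, let $V$ be $(\varepsilon,B)$-sufficient of dimension $p$. Put $N=r_{4\varepsilon}-1$, which we may assume is positive. Let $v$ be a sign vector on the indices $2,\dots,N+1$, and put $w=e_1+v$. Applying sufficiency to $ww^T/2$ gives a PSD matrix $X\in V$ with $\|X-ww^T\|_\lambda\le2\varepsilon$ and $\|X\|_F\le2B$. Write its leading block as
$$\begin{pmatrix}z&v'^T\\ v'&H\end{pmatrix}.$$
Since $\lambda_1\ge\sqrt{\lambda_1\lambda_{N+1}}>4\varepsilon$, we have $|z-1|\le\frac12$ and $|v'-v|\le\frac12$.

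Let $\mathcal Y$ and $\mathcal H$ be the spaces of blocks occurring in the positions of $v'$ and $H$ as $X$ ranges over $V$. Each has dimension at most $p$. Every sign vector is within $\frac12$ of $\mathcal Y$, so
$$\frac{\dim\mathcal Y}N=\mathbb E|P_{\mathcal Y}v|^2\ge\frac34.$$
Hence $N\le4p/3$. If $V=V_J$, then $\dim\mathcal Y$ is at most the number of columns of $J$, which proves the last assertion of the theorem.

Now let $B<\infty$. Positivity gives $v^THv\ge(v^Tv')^2/z\ge1/6$. On the other hand, $v^THv\le2B\|P_{\mathcal H}(vv^T)\|_F$. Applying (4) to an orthonormal basis of $\mathcal H$ gives
$$\frac1{144B^2}\le\mathbb E\|P_{\mathcal H}(vv^T)\|_F^2\le\frac1N+\frac{2p}{N^2}\le\frac{10p}{3N^2}.$$
Thus $p\ge N^2/(480B^2)$. ∎

### B Proof of Theorem 3

**Lemma 2.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^{M\times N}$. Let $\mathcal H$ be a space of symmetric $N\times N$ matrices of dimension at most $p$. For independent uniform sign vectors $u\in\mathbb R^M$ and $v\in\mathbb R^N$, the matrix $T=\Pi(uv^T)$ satisfies*
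$$\mathbb E\|P_{\mathcal H}(T^TT)\|_F^2\le\frac MN+\frac{2p}{N^2}.$$

*Proof.* We bound the conditional mean and variance given $u$. Put $S_u=\mathbb E_v\,T^TT$. Then $S_u\succeq0$ and $\mathrm{tr}\,S_u\le1$. For a unit vector $y$,
$$y^TS_uy=\sum_{i=1}^M\mathbb E_v\langle uv^T,\Pi(e_iy^T)\rangle^2=\frac1N\sum_{i=1}^M\big|\Pi(e_iy^T)^Tu\big|^2\le\frac MN.$$
Therefore $\|S_u\|_F^2\le\|S_u\|_{\rm op}\,\mathrm{tr}\,S_u\le M/N$.

Next fix a symmetric $Q$ with $\|Q\|_F=1$. The map $\mathcal R:Z\mapsto ZQ$ on $\mathbb R^{M\times N}$ is self-adjoint and has squared Hilbert–Schmidt norm $M$. Let $\iota_u$ be the isometry $v\mapsto uv^T$. Then
$$\langle T^TT,Q\rangle=v^T\Psi_uv,\qquad \Psi_u=\iota_u^*\,\Pi\mathcal R\Pi\,\iota_u.$$
The map $\iota_u\iota_u^*$ is $Z\mapsto uu^TZ$, whose mean is $1/M$ times the identity. Hence
$$\mathbb E_u\|\Psi_u\|_F^2\le\mathbb E_u\|\Pi\mathcal R\Pi\,\iota_u\|_{\rm HS}^2=\frac1M\|\Pi\mathcal R\Pi\|_{\rm HS}^2\le1.$$
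By (4), $\mathbb E_u\mathrm{Var}_v\langle T^TT,Q\rangle\le2/N^2$. Sum over an orthonormal basis of $\mathcal H$ and add $\mathbb E_u\|P_{\mathcal H}S_u\|_F^2\le M/N$. ∎

Suppose now that $V$ is $(\varepsilon,B)$-sufficient of dimension $p\le MN/8$. Split the first $M+N+1$ indices into consecutive groups of sizes $1,M,N$. Write the corresponding block of a member of $V$ as
$$\begin{pmatrix}z&u'^T&v'^T\\ u'&A&Z\\ v'&Z^T&H\end{pmatrix}. \tag{5}$$
Let $\mathcal Z$ and $\mathcal H$ be the spaces of all blocks $Z$ and $H$ that occur. Put $\Pi=I-P_{\mathcal Z}$.

*Choice of target.* For random sign vectors $u,v$ and $T=\Pi(uv^T)$,
$$\mathbb E(1-\|T\|_F^2)=\frac{\dim\mathcal Z}{MN}\le\frac18,\qquad \mathbb E\|P_{\mathcal H}(T^TT)\|_F^2\le\frac{5M}{4N}.$$
By Markov's inequality, the conditions
$$\|T\|_F^2\ge\tfrac12,\qquad \|P_{\mathcal H}(T^TT)\|_F\le2\sqrt{M/N} \tag{6}$$
fail with probabilities at most $1/4$ and $5/16$. Fix $u,v$ satisfying both, and put $w=(1,u,v,0,\dots,0)$.

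Sufficiency for $ww^T/3$ gives a PSD matrix $X\in V$ with $\|X-ww^T\|_\lambda\le3\varepsilon$ and $\|X\|_F\le3B$. In the notation (5),
$$|v'-v|\le\frac{3\varepsilon}{\sqrt{\lambda_1\sigma}}\le\frac14,\qquad \|H\|_F\le h.$$
Each of $|z-1|$, $|u'-u|$ and $\|A-uu^T\|_F$ is at most $3\varepsilon/\mu$.

*Use of positivity.* The matrix (5) is the Gram matrix of some vectors $g_0;\ g_1,\dots,g_M;\ f_1,\dots,f_N$. The last three estimates give
$$\Delta:=\sum_{i=1}^M|g_i-u_ig_0|^2=\mathrm{tr}\,A-2u^Tu'+z\le\frac{12\varepsilon\sqrt M}\mu.$$
Since $T\perp\mathcal Z$ and $\|T\|_F\le1$,
$$\langle uv'^T-Z,T\rangle=\|T\|_F^2+\langle u(v'-v)^T,T\rangle\ge\frac14.$$
The left side equals $\sum_i(u_ig_0-g_i)^T\sum_jT_{ij}f_j$. By Cauchy–Schwarz, the inclusion $H\in\mathcal H$, and (6),
$$\frac1{16}\le\Delta\,\langle H,T^TT\rangle\le\frac{12\varepsilon\sqrt M}\mu\cdot2h\sqrt{\frac MN}.$$
This says that $\mu\sqrt N\le384\,\varepsilon hM$, contrary to the hypothesis. ∎

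### C Proof of Lemma 1

We use three standard facts.

- An $M\times d$ standard Gaussian matrix has operator norm greater than $\sqrt M+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [17].
- The Chernoff bound gives $\Pr(\chi_d^2\le d/25)\le(e/25)^{d/2}\le e^{-d}$.
- The unit sphere of $\mathbb R^M$ has a $\frac12$-net with at most $5^M$ points.

Let $G_1,\dots,G_d$ be independent $M\times d$ standard Gaussian matrices, and let $F_b$ be the range of $G_b$. Let $\nu(u)$ be the operator-norm distance from $u\mathbf 1^T$ to the space of matrices whose $b$-th column lies in $F_b$ for every $b$. Then $\nu$ is a seminorm, and we must bound it on the unit sphere.

Fix a unit vector $u$ and put $y_b=G_b^Tu$. Call $b$ *bad* if $|y_b|<\sqrt d/5$. By independence and a union bound over subsets, the probability of at least $3M/d$ bad indices is at most $2^de^{-3M}\le e^{-2M}$.

For bad $b$, take $\xi_b=-u$. For the other indices, take
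$$\xi_b=\frac{G_by_b}{|y_b|^2}-u=\frac{g_b}{|y_b|},\qquad g_b=(I-uu^T)G_b\frac{y_b}{|y_b|}.$$
In both cases $u+\xi_b\in F_b$. The matrix $(I-uu^T)G_b$ is independent of $y_b$, so $g_1,\dots,g_d$ are independent standard Gaussian vectors in $u^\perp$. The matrix with these columns has norm at most $4\sqrt M$, except with probability $e^{-2M}$. Thus, with probability at least $1-2e^{-2M}$,
$$\nu(u)\le\sqrt{3M/d}+20\sqrt{M/d}\le22\sqrt{M/d}.$$

Since $2\cdot5^Me^{-2M}<1$ for $M\ge2$, some choice of the $G_b$ satisfies this bound on an entire $\frac12$-net. The maximum of a seminorm on the sphere is at most twice its maximum on such a net. ∎

### D Proof of Theorem 4

Constants in this section depend only on $a$, and $M,N$ range over powers of two up to $R$. By (3),
$$Nt_N=kR\,(N/R)^{1/(a+1)}=N_0^2\,(N/N_0)^{1/(a+1)}. \tag{7}$$

**Dimension.** For a fixed $N$, the diagonal block and the kept blocks contribute $O(Nk_N)$ parameters. A sketched block contributes at most $N(1+k_N\ell^{-(a-1)/3})$. Since $\ell$ runs over distinct powers of two, the sketched blocks contribute $O(Nk_N+N\log 2N)$ in total. Summing over $N$ and using (7) gives
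$$\dim V=O(N_0^2+kR+R\log2R)=O(kR).$$
The last step uses $N_0^2\le kR$ and $k\ge R^{1/(2a+2)}$.

**Reduction to corrections.** Deleting the rows and columns of a target with index at least $2R$ costs at most $\delta$ in the norm (1). What remains is a convex combination of matrices $ww^T$, with $|w|\le1$ and $w$ supported below $2R$. Define the norm
$$\|E\|_\circ=\max\{\|E\|_F/B,\ \|E\|_\lambda/\delta\}.$$
It suffices to find, for each such $w$, a matrix $E\succeq0$ with $ww^T+E\in V$ and $\|E\|_\circ=O(1)$.

Put $\beta_N=\min\{B,\delta N^a\}$. A matrix $E$ supported on $I_N\times I_N$ satisfies $\|E\|_\circ\le\|E\|_F/\beta_N$.

For two distinct levels $I_M,I_N$, we will use corrections of the form
$$E_s=\begin{pmatrix}A/s&Z\\ Z^T&sH\end{pmatrix}\succeq0,\qquad \|A\|_F\le\pi_1,\quad\|H\|_F\le\pi_2,$$
where $s>0$ is free. We have $E_s\preceq2\,\mathrm{diag}(A/s,sH)$, and $\|\cdot\|_\circ$ is monotone on the PSD cone. Choosing $s$ to balance the two diagonal terms gives
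$$\|E_s\|_\circ\le4\sqrt{\frac{\pi_1\pi_2}{\beta_M\beta_N}}. \tag{8}$$
Every correction below has diagonal blocks that obey step 2 of Algorithm 1, and it changes at most one block between levels, together with its transpose. The corrections can therefore be chosen separately and added.

**Diagonal blocks.** Let $v$ be the restriction of $w$ to $I_N$. Let $v_b$ be its restriction to the $b$-th cell, extended by zero. Sums over $b$ omit cells with $v_b=0$. Define
$$D(v)=\Big(\sum_b|v_b|\Big)\sum_b\frac{v_bv_b^T}{|v_b|},\qquad \gamma_N=\sqrt{N/k_N}.$$
The matrix $D(v)$ is block diagonal on the cells. Cauchy–Schwarz gives $D(v)\succeq vv^T$ and $\|D(v)\|_F=|v|\sum_b|v_b|\le\gamma_N$.

For each $N>N_0$, add the correction $D(v)-vv^T$. Its $\circ$-norm is at most $x_N:=\gamma_N/\beta_N$. For these $N$,
$$\gamma_N^2\le\frac N{t_N}=\Big(\frac N{N_0}\Big)^{\frac{2a+1}{a+1}}=\frac Rk\Big(\frac NR\Big)^{\frac{2a+1}{a+1}}.$$
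Hence $\gamma_N\le N/N_0$ and $\gamma_N\le B\sqrt{N/R}$. Since $\delta N_0^a\ge1$,
$$x_N\le(N/R)^{1/2}+(N_0/N)^{a-1}.$$
Summing geometric series yields
$$\sum_{N>N_0}x_N=O(1),\qquad\sum_{N>N_0}\sqrt{x_N}=O(1). \tag{9}$$

**Dropped blocks.** Let $u,v$ be the restrictions of $w$ to $I_M,I_N$. Necessarily $N>N_0$. Add
$$\begin{pmatrix}D(u)/s&-uv^T\\ -vu^T&sD(v)\end{pmatrix}.$$
This cancels the block $uv^T$. It is PSD because it dominates the outer product of $(u/\sqrt s,-\sqrt s\,v)$ with itself. Inequality (8) applies with $\pi_1=\gamma_M$ and $\pi_2=\gamma_N$.

If $M>N_0$, the cost is at most $4\sqrt{x_Mx_N}$. These costs sum to $O(1)$ by (9).

If $M\le N_0$, then $\gamma_M=1$. Also $\beta_M=B$, because the block was not sketched. The cost is at most $4\sqrt{x_N/B}$. Since $R/B^2\le k<M\le R$, there are at most $1+2\log_2B$ possible values of $M$. These costs sum to $O((1+\log B)/\sqrt B)=O(1)$.

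**Sketched blocks.** Again $N>N_0$. Take the vectors $\xi_b$ given by Lemma 1 for $u$, extended periodically. Add
$$\sum_b\begin{pmatrix}\sqrt{|v_b|/s}\;\xi_b\\ \sqrt{s/|v_b|}\;v_b\end{pmatrix}\begin{pmatrix}\sqrt{|v_b|/s}\;\xi_b\\ \sqrt{s/|v_b|}\;v_b\end{pmatrix}^{T}.$$
The block $uv^T$ becomes $\sum_b(u+\xi_b)v_b^T$, whose columns lie in the required subspaces. The diagonal blocks of the correction are $A/s$ and $sH$, where
$$A=\sum_b|v_b|\,\xi_b\xi_b^T,\qquad H=\sum_b\frac{v_bv_b^T}{|v_b|}.$$
Both obey step 2, since $I_M$ is a single cell and $H$ is block diagonal on the cells of $I_N$. Moreover $\|H\|_F=|v|\le1$.

To bound $A$, split the $m=N/k_N$ cells into $\lceil m/d\rceil$ periods. With $\Xi=[\xi_1\cdots\xi_d]$, one period contributes $\Xi\,\mathrm{diag}(c)\,\Xi^T$, where $c$ lists the corresponding values $|v_b|$. This has Frobenius norm at most $\|\Xi\|_{\rm op}^2|c|$. Cauchy–Schwarz over the periods, together with $d\ge k_N\ell^{-(a-1)/3}$, gives
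$$\|A\|_F\le44^2\,\frac Md\sqrt{\lceil m/d\rceil}\le44^2\,\ell^{(a+1)/2}\Big(1+\frac{\sqrt N}{k_N}\Big).$$
For a sketched block, $\beta_M=\delta k_N^a\ell^a$. By (8) and $k_N\ge t_N$, its cost is
$$O\big(\ell^{-(a-1)/4}\sqrt{y_N}\big),\qquad y_N=\frac{1+\sqrt N/t_N}{\delta\,t_N^a\,\beta_N}.$$
The sum over $\ell$ converges because $a>1$. It remains to show that $\sum_{N>N_0}\sqrt{y_N}=O(1)$.

Definition (3) gives $\delta k^aB\ge1$ and $\delta k^{a+1}B\ge\sqrt R$. The first inequality, with (7) and $N_0^2\ge R$, yields
$$\frac1{\delta t_N^a\beta_N}\le\frac1{\delta t_N^aB}+\frac1{\delta^2(Nt_N)^a}\le\Big(\frac NR\Big)^{\frac{a^2}{a+1}}+\Big(\frac{N_0}N\Big)^{\frac a{a+1}}.$$
Since $B\le1/\delta$, we also have $\beta_N\ge B(N/R)^a$. The second inequality then yields
$$\frac{\sqrt N}{\delta t_N^{a+1}\beta_N}\le\frac{\sqrt N}{\delta k^{a+1}B}\le\Big(\frac NR\Big)^{1/2}.$$
Thus $\sum_{N>N_0}\sqrt{y_N}$ is bounded by three convergent geometric series.

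The sum $E$ of all the corrections is PSD, satisfies $ww^T+E\in V$, and has $\|E\|_\circ=O(1)$. ∎

### E Proof of Theorem 2

**Upper bound.** Let $C$ be the constant of Theorem 4. If $\bar B\le C$, Theorem 1 suffices, since $r_\varepsilon=O(r)$.

Otherwise, let $R$ be the least power of two with $C\max\{1,c_2\}R^{-a/2}\le\varepsilon$. Then $R=O(r)$ and $1\le\bar B/C\le R^{a/2}$. Apply Theorem 4 with budget $\bar B/C$. If $n<2R-1$, pad the targets with zeros and take leading $n\times n$ submatrices afterwards.

By (2), the norm (1) is at most $c_2$ times the norm with weights $i^{-a}$. The resulting family is therefore $(\varepsilon,B)$-sufficient. Its dimension is
$$O(kR)=O\big(r^2\bar B^{-2}+r^{3/2}\bar B^{-1/(a+1)}\big).$$

**Lower bound.** Choose a constant $0<c\le1/4$ with $c_1(3c)^{-a/2}\ge12$. For a constant $c'\in(0,1]$ to be fixed below, put
$$N=\lfloor cr\rfloor,\qquad M=\big\lfloor c'\sqrt r\,\bar B^{-1/(a+1)}\big\rfloor.$$
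The quantity $\sqrt r\,\bar B^{-1/(a+1)}$ lies between $r^{1/(2a+2)}$ and $\sqrt r$. So $1\le M\le N$ for sufficiently small $\varepsilon$, uniformly in $B$.

In the notation of Theorem 3, we have $M+N+1\le3cr\le n$ and $\sqrt{\lambda_1\sigma}\ge c_1(3cr)^{-a/2}\ge12\varepsilon$. Also $\varepsilon/\sigma=O(\varepsilon r^a)=O(1/\varepsilon)$, so $h=O(\bar B)$. Hence
$$\frac{\varepsilon hM}{\mu\sqrt N}=O\Big(\frac{\varepsilon\bar BM^{a+1}}{\sqrt r}\Big)=O\big((c')^{a+1}\big),$$
with constants independent of $c'$. Fix $c'$ so that this ratio is below $1/384$. Theorem 3 gives
$$p(\varepsilon,B)>MN/8=\Omega\big(r^{3/2}\bar B^{-1/(a+1)}\big).$$

If $B\le1/\varepsilon$, Theorem 1 and $r_{4\varepsilon}\ge N+1$ also give $p(\varepsilon,B)=\Omega(r^2/\bar B^2)$. If $B>1/\varepsilon$, then $r^2/\bar B^2=r^{2-a}\le r$, which is dominated by the bound just proved. ∎
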